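# SHARP RATES FOR THE PENALTY APPROACH WHEN A STRONGLY MONOTONE OPERATOR IS REDEFINED OUTSIDE THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational inequality involves its operator $F$ only on the feasible set $C$, whereas the projection penalty method also uses values outside $C$. For $F$ continuous and strongly monotone and $C$ compact and convex, we study how much the best continuous strongly monotone extension can improve the known rate $r^{-1/2}$. Errors are measured after projection onto $C$, uniformly over bounded right-hand sides. On a box, an explicit extension makes the method exact for every $r>0$. If $F$ is $\gamma$-Hölder, $0<\gamma<1$, this extension has Hölder exponent $\gamma/(2-\gamma)$, and in the worst case no extension with a larger exponent improves the rate at all. On a $C^2$ body other than a ball, in dimension at least three, the optimal worst-case rate is $o(r^{-2})$ for continuous $F$ and $r^{-(2-\gamma)/(1-\gamma)}$ for $\gamma$-Hölder $F$. On a box in $\mathbb R^3$ with one suitably rounded edge, there is an operator for which no extension improves the exponent $1/2$. The lower bounds hold along sequences of penalty parameters.

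*Keywords:* box constrained variational inequality; exact penalty; monotone extension; optimal rate

*MSC 2020:* 47J20, 47H05, 65K15

## 1. Introduction

Equilibrium models with bounds on the unknowns lead to box constrained variational inequalities [3]. Kebaili and Benterki [5] approximate such a problem by the equation $F(x)+r(x-P(x))=0$, where $P$ is the projection onto the feasible set $C$. They obtain the error bound $O(r^{-1/2})$ when $F$ is continuous and strongly monotone on $\mathbb R^n$ and $0\in C$. Their proof applies to every closed convex set.

Faster convergence is usually obtained by changing the penalty term, as in the power penalty methods [4], [9] and the exact penalties for differentiable data [1]. One may instead keep the penalty term and change $F$ outside $C$, which leaves the problem itself unchanged. The classical choice is Robinson's normal map $F\circ P+c(I-P)$, see [8], whose zeros project exactly onto solutions. The closest earlier result is that of Zhao and Li [11]: this map is strongly monotone for large $c$ if $F$ is strongly monotone and Lipschitz. Under the hypotheses of [5] that conclusion can fail for every $c$, see Section 4.5. A related question, whether a given proximal map factors into simpler ones, is studied in [10].

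The present study determines what a change of extension can achieve without Lipschitz continuity. Table 1 lists the optimal worst-case errors after projection, for compact convex sets and $0<\gamma<1$.

| Feasible set | $F$ continuous | $F$ $\gamma$-Hölder | Proved in |
|---|---|---|---|
| box | $0$ | $0$ | 3.2 |
| box, extension with Hölder exponent $>\gamma/(2-\gamma)$ | n/a | $r^{-1/(2-\gamma)}$ | 2.1, 4.2 |
| ball, or plane $C^2$ body | $0$ | $0$ | 3.5 |
| any other $C^2$ body | $o(r^{-2})$ | $r^{-(2-\gamma)/(1-\gamma)}$ | 3.5, 4.3 |
| worst convex body in $\mathbb R^3$ | $o(r^{-1/2})$ | not determined | 2.1, 4.4 |

Table 1. In the second and last rows, $F$ is given on $\mathbb R^n$, as in [5], and already attains the stated rate without modification.

Section 2 contains the estimates that hold for all extensions. The extensions are constructed in Section 3, using the Hopf–Lax formula [2], Kirszbraun's theorem [6] and Minty's correspondence between monotone and nonexpansive maps [7]. The lower bounds are proved in Section 4, and Section 5 concludes.

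We work in $\mathbb R^n$, $n\geqslant2$, with the Euclidean norm and the standard basis $e_1,\dots,e_n$. A convex body is a compact convex set with nonempty interior. We write $B=I-P$, and $N(z)$ denotes the normal cone of $C$ at $z$. We use freely that $B(x)\in N(P(x))$, that $N$ is monotone, and that $P$ and $B$ are firmly nonexpansive.

**1.1. The problem and its penalty formulation.** Given $F\colon C\to\mathbb R^n$ and a *load* $f\in\mathbb R^n$, we seek $z\in C$ such that

$$\langle F(z)-f,\,x-z\rangle\geqslant0\quad\forall\,x\in C,\tag{1.1}$$

that is, $f-F(z)\in N(z)$.

**Definition 1.1.** An *admissible extension* of $F$ is a continuous strongly monotone map $G\colon\mathbb R^n\to\mathbb R^n$ that agrees with $F$ on $C$. Its monotonicity constant may differ from that of $F$.

These are the hypotheses placed on the operator in [5].

**1.1.1. The penalized problem.** For $r>0$, let $x_r(f)$ be the unique solution of

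$$G(x)+rB(x)=f.\tag{1.2}$$

The algorithm of [5] solves (1.2) with $f=0$ and $r=1,\theta,\theta^2,\dots$, where $\theta>1$.

## 2. Theoretical aspect of the penalized problem

The following assumptions hold throughout.

(A1) $C$ is a convex body and $F$ is continuous on $C$.

(A2) For some $\alpha>0$, $\langle F(z)-F(z'),z-z'\rangle\geqslant\alpha\|z-z'\|^2$ for all $z,z'\in C$.

Then (1.1) has a unique solution $S(f)$, see [3, Theorem 2.3.3]. By (A2) and the monotonicity of $N$,

$$\langle S(f)-S(f'),f-f'\rangle\geqslant\alpha\|S(f)-S(f')\|^2.\tag{2.1}$$

Put $\lambda(f)=f-F(S(f))\in N(S(f))$. We fix an arbitrary $R\geqslant3$ and define

$$\mathcal E_G(r)=\sup_{\|f\|\leqslant R}\|P(x_r(f))-S(f)\|.$$

The supremum prevents an extension from being tailored to one known solution. The next lemma is standard, and its proof is essentially that of [5, Section 2].

**Lemma 2.1.** *Let $G$ be an admissible extension.*

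(i) *$r\|B(x_r(f))\|\leqslant\|\lambda(f)\|$.*

(ii) *As $r\to\infty$, $x_r(f)\to S(f)$ and $rB(x_r(f))\to\lambda(f)$, uniformly for $\|f\|\leqslant R$.*

(iii) *$\mathcal E_G(r)=o(r^{-1/2})$. If $G$ is $\gamma$-Hölder on bounded sets, then $\mathcal E_G(r)=O(r^{-1/(2-\gamma)})$.*

(iv) *If $x^i=x_r(f^i)$ for $i=0,1$, then*

$$\langle x^1-x^0,f^1-f^0\rangle\geqslant r\|B(x^1)-B(x^0)\|^2.\tag{2.2}$$

*Proof.* Write $x=x_r(f)$, $b=B(x)$, $z=S(f)$ and $\lambda=\lambda(f)$. Then $G(x)-G(z)=\lambda-rb$ and $\langle\lambda-rb,P(x)-z\rangle\leqslant0$. If $\alpha_G$ is the monotonicity constant of $G$, it follows that

$$\alpha_G\|x-z\|^2\leqslant\langle\lambda-rb,x-z\rangle\leqslant\langle\lambda-rb,b\rangle.$$

This gives (i) and $\alpha_G\|x-z\|^2\leqslant\|\lambda\|^2/r$. Uniform continuity of $G$ on bounded sets then gives (ii). The right-hand side is also at most $\|G(x)-G(z)\|\,\|\lambda\|/r$, which yields (iii). Finally, (iv) holds because $G$ is monotone and $B$ is firmly nonexpansive. □

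**Remark 2.2.** By (ii), the distance from $x_r(f)$ to $C$ is of order $1/r$ whenever $\lambda(f)\neq0$, whatever the extension. This is why we project before measuring the error. As $P$ is nonexpansive, our lower bounds also apply to $\|x_r(f)-S(f)\|$.

## 3. The extensions and their convergence

**3.1. The case of a box.** Fix $\beta>0$. For a continuous function $g\colon C\to\mathbb R$, define its Hopf–Lax envelopes by $g_0=g$ and

$$g_t(z)=\max_{w\in C}\Big\{g(w)-\frac{\beta}{t}\|w-z\|^2\Big\},\qquad g_{-t}=-(-g)_t\qquad(t>0).$$

Let $\omega$ be the modulus of continuity of $g$. Put $\omega^*(\tau)=\sup_{d\geqslant0}\{\omega(d)-\beta d^2/\tau\}$ for $\tau>0$, and $\omega^*(0)=0$. Since $\omega$ is bounded and $\omega(0+)=0$, we have $\omega^*(0+)=0$.

**Lemma 3.1.** *For all $z,z'\in C$ and $s,t\in\mathbb R$,*

$$(g_t(z)-g_s(z'))(t-s)\geqslant-\beta\|z-z'\|^2,\tag{3.1}$$

$$|g_t(z)-g_s(z')|\leqslant\omega(\|z-z'\|)+2\omega^*(|t-s|).\tag{3.2}$$

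*Proof.* For (3.1) we may suppose $t>s$. If $s=0$, take $w=z'$ in the definition of $g_t(z)$. If $s>0$, use

$$\frac{\|w-z\|^2}{t}\leqslant\frac{\|w-z'\|^2}{s}+\frac{\|z'-z\|^2}{t-s}.$$

The case $t\leqslant0$ follows on replacing $g$ by $-g$. If $t>0>s$, test both envelopes at $w=(tz'-sz)/(t-s)\in C$ and subtract.

For (3.2), let $t>0$ and let $w$ attain the maximum in $g_t(z)$. The point $w'=P(w+z'-z)$ satisfies $\|w'-z'\|\leqslant\|w-z\|$ and $\|w'-w\|\leqslant\|z'-z\|$. Hence $g_t(z)-g_t(z')\leqslant\omega(\|z-z'\|)$.

Next let $0\leqslant s<t$. Test $g_s(z)$ at $z+(s/t)(w-z)$ and put $d=(t-s)\|w-z\|/t$. Together with (3.1), this gives

$$0\leqslant g_t(z)-g_s(z)\leqslant\omega(d)-\frac{\beta d^2}{t-s}\leqslant\omega^*(t-s).$$

Negative parameters are symmetric, and parameters of opposite signs are compared through $0$. □

**Theorem 3.2.** *Let $C=\prod_{i=1}^n[l_i,u_i]$ be a bounded box, let* (A1) *and* (A2) *hold, and let $\beta=\alpha/(2n)$. With $z=P(x)$ and $b=B(x)$, define*

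$$G_i(x)=(F_i)_{b_i}(z)+b_i,\qquad i=1,\dots,n.\tag{3.3}$$

*Then $G$ is an admissible extension, and*

$$P(x_r(f))=S(f)\quad\text{for all }r>0\text{ and all }f\in\mathbb R^n.$$

*If $F$ is $\gamma$-Hölder, $0<\gamma\leqslant1$, then $G$ is Hölder with exponent $\gamma/(2-\gamma)$ on bounded sets.*

*Proof.* Clearly $G=F$ on $C$, and $G$ is continuous by (3.2). The difference $G_i(x)-F_i(z)$ has the sign of $b_i$ and vanishes when $b_i=0$. Since $C$ is a box, it follows that

$$G(x)-F(P(x))\in N(P(x)).\tag{3.4}$$

Let $x'=z'+b'$ be a second point, decomposed in the same way. By (3.4) and (A2),

$$\langle G(x)-G(x'),z-z'\rangle\geqslant\alpha\|z-z'\|^2.$$

Summing (3.1) over the coordinates gives

$$\langle G(x)-G(x'),b-b'\rangle\geqslant\|b-b'\|^2-\frac\alpha2\|z-z'\|^2.$$

The sum of these two inequalities shows that $G$ is strongly monotone. If $x$ solves (1.2), then (3.4) gives $f-F(z)=G(x)-F(z)+rb\in N(z)$, so $z=S(f)$.

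Finally, if $\omega(d)\leqslant Hd^\gamma$, only $d\leqslant(H\tau/\beta)^{1/(2-\gamma)}$ contributes to $\omega^*(\tau)$. Thus $\omega^*(\tau)\leqslant H(H\tau/\beta)^{\gamma/(2-\gamma)}$, and (3.2) proves the last assertion. □

**Remark 3.3.** It is observed in [5] that one iteration suffices when the solution is interior. With (3.3), one iteration followed by a projection suffices wherever the solution lies. However, evaluating (3.3) requires solving optimization problems, and we make no claim about its computational cost.

**3.2. The case of a smooth set.** Here we construct the inverse of $G$. A map $T$ is *cocoercive* if $\langle T(q)-T(q'),q-q'\rangle\geqslant c\|T(q)-T(q')\|^2$ for some $c>0$ and all $q,q'$ in its domain.

**Lemma 3.4.** *Let $Q\supset F(C)$ be a closed ball centered at $0$. Let $T\colon Q\to\mathbb R^n$ be cocoercive and injective, with $T(F(z))=z$ for $z\in C$. Then there is an admissible extension $G$ with $G^{-1}=T$ on $Q$.*

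*Proof.* Cocoercivity with constant $c$ means that $I-2cT$ is nonexpansive. By Kirszbraun's theorem [6], a nonexpansive map from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$. Hence $T$ has a cocoercive extension $T_1$.

The map $T_2=T_1+(I-P_Q)$, where $P_Q$ is the projection onto $Q$, is a sum of cocoercive maps and so is cocoercive. If $T_2(q)=T_2(q')$, cocoercivity forces each summand to take equal values at $q$ and $q'$. Now $I-P_Q$ vanishes exactly on $Q$ and is injective outside $Q$, while $T_1$ is injective on $Q$. Thus $q=q'$.

Moreover, $\langle T_2(q),q\rangle/\|q\|\to\infty$ as $\|q\|\to\infty$. So $T_2$ is proper, and it is onto by Brouwer's theorem. Its inverse $G$ is continuous, strongly monotone and equal to $F$ on $C$. □

**Theorem 3.5.** *Let* (A1) *and* (A2) *hold and let $\partial C$ be of class $C^2$.*

(i) *There is an admissible extension with $\mathcal E_G(r)=o(r^{-2})$.*

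(ii) *If $F$ is $\gamma$-Hölder, $0<\gamma<1$, there is one with $\mathcal E_G(r)=O(r^{-(2-\gamma)/(1-\gamma)})$.*

(iii) *If $C$ is a ball or $n=2$, there is one with $\mathcal E_G(r)=0$ for all $r>0$.*

*Proof.* Let $\omega$ be the modulus of continuity of $F$. We have $\omega(d)\leqslant Hd^\gamma$, where we take $\gamma=0$ in cases (i) and (iii). Let $Q$ be the closed ball about $0$ of radius $R_1=2R+\max_C\|F\|$.

Extend the outer unit normal $\nu$ from $\partial C$ to a map on $C$ with Lipschitz constant $L$, and put $h=\langle\nu,F\rangle$. For $z=S(q)$ we have

$$q=F(z)+\mu\nu(z),\qquad\mu=\|\lambda(q)\|=\langle\nu(z),q\rangle-h(z).\tag{3.5}$$

Here $\mu=0$ if $z$ is an interior point. The proof has four steps.

*Step 1: smoothing of $F$.* Put $A=(L+1)^2/\alpha+2$. Let $\eta_\sigma$ be a standard mollifier supported in the ball of radius $\sigma$. Set $\Phi(z,0)=0$ and

$$\Phi(z,t)=t^2\,\big((F\circ P)*\eta_\sigma\big)(z),\qquad\sigma=\Lambda t^{1/(1-\gamma)},\quad t>0.$$

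The derivative of the convolution with respect to $z$ is $O(\sigma^{\gamma-1})$, and that with respect to $\sigma$ is $O(\sigma^{-1})$. Hence, for $\Lambda$ large enough and some $M$, we have for $z\in C$

$$A\|\partial_z\Phi\|\leqslant t,\qquad\|\partial_t\Phi\|\leqslant Mt,\qquad\|\Phi(z,t)-t^2F(z)\|\leqslant t^2\omega(\Lambda t^{1/(1-\gamma)}).\tag{3.6}$$

Put $M_1=A(2R_1+M)$.

*Step 2: a Lipschitz substitute for $\mu$.* Choose Lipschitz functions $h_j$ on $C$ with $0\leqslant h_j-h\leqslant1/j$, and put

$$\rho_j(q)=\big(\langle\nu(z),q\rangle-h_j(z)\big)_+=\big(\mu-(h_j-h)(z)\big)_+,\qquad z=S(q).$$

These functions are Lipschitz on $Q$ by (2.1).

Consider a segment $q=q_0+\tau v$, $0\leqslant\tau\leqslant1$, in $Q$. Dots denote derivatives in $\tau$, and relations between derivatives hold almost everywhere. By (2.1), $\langle\dot z,v\rangle\geqslant\alpha\|\dot z\|^2$. Put $c_j=LR_1+\operatorname{Lip}(h_j)$. Either $\dot\rho_j=0$ or $|\dot\rho_j-\langle\nu(z),v\rangle|\leqslant c_j\|\dot z\|$. In both cases

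$$\dot\rho_j\langle\nu(z),v\rangle\geqslant\tfrac12\dot\rho_j^2-\tfrac12c_j^2\|\dot z\|^2.$$

Let $\rho=\sum_ja_j\rho_j$, with $a_j>0$ so small that

$$\sum_ja_j\leqslant\frac{2}{M_1^2+4},\qquad\sum_ja_jc_j^2\leqslant\frac\alpha2,\qquad\sum_ja_j\operatorname{Lip}(\rho_j)<\infty,$$

and that $\rho\leqslant1$ and $2A\rho\sup\omega\leqslant1$ on $Q$. Since $\dot\rho^2\leqslant(\sum a_j)\sum a_j\dot\rho_j^2$, we obtain

$$\dot\rho\,\langle\nu(z),v\rangle\geqslant\Big(\frac{M_1^2}{4}+1\Big)\dot\rho^2-\frac\alpha4\|\dot z\|^2.\tag{3.7}$$

For fixed $z$, $\rho$ is a strictly increasing function of $\mu\geqslant0$ that vanishes at $\mu=0$. By (3.5), the pair $(z,\rho)$ therefore determines $q$.

*Step 3: the inverse of $G$.* Define on $Q$

$$T(q)=z+\rho\,\nu(z)+A\big(\rho^2q-\Phi(z,\rho)\big).\tag{3.8}$$

This map is Lipschitz and satisfies $T(F(z))=z$. By (3.6),

$$\dot T=\dot z+\dot\rho\,\nu(z)+A\rho^2v+\zeta,\qquad\|\zeta\|\leqslant(L+1)\rho\|\dot z\|+M_1\rho|\dot\rho|.$$

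Write $\xi=\rho\|v\|$. From (3.7) and the choice of $A$,

$$\begin{aligned}\langle\dot T,v\rangle&\geqslant\frac{3\alpha}{4}\|\dot z\|^2+\Big(\frac{M_1^2}{4}+1\Big)\dot\rho^2+A\xi^2-(L+1)\xi\|\dot z\|-M_1\xi|\dot\rho|\\&\geqslant\frac\alpha2\|\dot z\|^2+\dot\rho^2+\xi^2\geqslant c\|\dot T\|^2,\end{aligned}$$

with $c>0$ independent of the segment. Integration shows that $T$ is cocoercive. If $T$ has equal values at the endpoints, then $z$ and $\rho$ are constant on the segment, so $v=0$. Lemma 3.4 now provides $G$.

In case (iii), omit the last term of (3.8). Where $\rho>0$, the point $z$ moves on $\partial C$ and the derivative of $\nu(z)$ is $k\dot z$, where $k\geqslant0$ is the curvature. This term contributes $\rho k\langle\dot z,v\rangle\geqslant0$. Hence $\langle\dot T,v\rangle\geqslant\frac{3\alpha}{4}\|\dot z\|^2+\dot\rho^2\geqslant c\|\dot T\|^2$, and Lemma 3.4 applies again.

*Step 4: the error.* Let $\|f\|\leqslant R$, $x=x_r(f)$ and $q=G(x)=f-rB(x)$. Lemma 2.1(i) gives $r\|B(x)\|\leqslant R_1-R$, so $q\in Q$ and $x=T(q)$. If $\rho=0$, then $x=z\in C$ and $q=f$, and there is no error.

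Otherwise $z\in\partial C$. By (3.5), (3.6) and (3.8),

$$x=z+t\nu(z)+d,\qquad t\geqslant\rho,\qquad\|d\|\leqslant A\rho^2\omega(\Lambda\rho^{1/(1-\gamma)})\leqslant\rho/2,$$

with $d=0$ in case (iii). It follows that $\|P(x)-z\|\leqslant\|d\|$ and $\rho\leqslant2\|B(x)\|\leqslant2R_1/r$.

The load $f'=q+r\|B(x)\|\nu(z)$ satisfies $S(f')=z$. Since $f=q+r\|B(x)\|\nu(P(x))$, we have $\|f-f'\|\leqslant R_1L\|d\|$. By (2.1),

$$\|P(x)-S(f)\|\leqslant(1+R_1L/\alpha)\|d\|\leqslant Kr^{-2}\,\omega(Kr^{-1/(1-\gamma)}),$$

where $K$ is independent of $r$ and $f$. The three assertions follow. □

## 4. Examples of optimality

**4.1. An auxiliary operator.** All the examples use one lacunary sum, which acts as an increasingly large skew-symmetric map on a sequence of shrinking balls. In this section, $\psi$ denotes a positive nonincreasing function on $[1,\infty)$ that tends to $0$.

**Lemma 4.1.** *Let $J$ be a skew-symmetric matrix. There are a continuous monotone map $\Psi\colon\mathbb R^n\to\mathbb R^n$ with $\Psi(0)=0$ and numbers $2\leqslant m_1<m_2<\cdots\to\infty$ with the following properties. Put $\varepsilon_k=\psi(m_k)$ and $s_k=\varepsilon_k/m_k$. Then $\varepsilon_1\leqslant1$, $\varepsilon_{k+1}\leqslant2^{-k}s_k$, and*

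$$\sup_{\|x\|\leqslant s_k}\|\Psi(x)-\kappa_kJx\|=o(s_k),\qquad\text{where }\kappa_k/m_k\to1.\tag{4.1}$$

*If $\psi(m)=m^{-\gamma/(1-\gamma)}$ with $0<\gamma<1$, then $\varepsilon_k=s_k^\gamma$ and $\Psi$ is $\gamma$-Hölder.*

*Proof.* Let $\chi(t)=\min\{1,(3-t)_+\}$, and define $Z(0)=0$ and

$$Z(x)=\chi(\|x\|)Jx+6\|J\|\min\{2,(\|x\|-1)_+\}\frac{x}{\|x\|}.$$

This map is bounded and Lipschitz, and it equals $Jx$ on the unit ball. The symmetric part of the Jacobian of the first term vanishes outside the shell $2\leqslant\|x\|\leqslant3$ and is at least $-3\|J\|I$ inside it. The Jacobian of the second term is symmetric and positive semidefinite, and it is at least $3\|J\|I$ in the shell. Thus $Z$ is monotone.

Choose the $m_k$ successively, so large that the stated inequalities hold and $m_{k+1}>k(m_1+\dots+m_k)$. Put

$$\Psi(x)=\sum_{j\geqslant1}\varepsilon_jZ(x/s_j),\qquad\kappa_k=m_1+\dots+m_k.$$

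The series converges uniformly, and $s_{k+1}\leqslant s_k/2$. For $\|x\|\leqslant s_k$, its first $k$ terms sum to $\kappa_kJx$ and the rest is $O(2^{-k}s_k)$. This proves (4.1). If $\varepsilon_j=s_j^\gamma$, the increment of $\Psi$ over a distance $d$ is at most a constant times $\sum_js_j^\gamma\min\{1,d/s_j\}=O(d^\gamma)$. □

In the proofs below we drop the index $k$. The symbols $o$ and $O$ refer to $k\to\infty$, and $\Delta$ denotes the difference between quantities with superscripts $1$ and $0$.

**4.2. An example on a box.** The Hölder exponent in Theorem 3.2 cannot be increased, even for a single load and even if exactness is weakened to any improvement of the order in Lemma 2.1(iii).

**Theorem 4.2.** *Let $0<\gamma<1$, $\delta=\gamma/(2-\gamma)$ and $C=[-1,1]^{n-1}\times[-1,0]$. There is a strongly monotone map $F\colon\mathbb R^n\to\mathbb R^n$, $\gamma$-Hölder on bounded sets, with the following property. If an admissible extension $G$ of $F|_C$ is Hölder near $0$ with an exponent greater than $\delta$, then for every $\theta>1$*

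$$\limsup_{r=\theta^j\to\infty}r^{1/(2-\gamma)}\,\|P(x_r(0))-S(0)\|>0.$$

*Proof.* Apply Lemma 4.1 with $Jx=x_1e_n-x_ne_1$ and $\psi(m)=m^{-\gamma/(1-\gamma)}$. Let $F(x)=x+\Psi(x)-e_n$. Then $S(0)=0$ and $\lambda(0)=e_n$.

Let $r$ be the largest power of $\theta$ not exceeding $s^{\gamma-2}/4$, and let $x=x_r(0)$ and $y=P(x)$. By Lemma 2.1(ii), for large $k$,

$$x=y+te_n,\qquad y_n=0,\qquad G(x)=-rt\,e_n,\qquad rt\to1.$$

Suppose that the assertion fails. Then $y=o(s)$. Since $t^\delta=O(s^\gamma)$, the hypothesis on $G$ and (4.1) give

$$G_n(x)=F_n(y)+o(t^\delta)=-1+o(s^\gamma).$$

On the other hand, $se_1\in C$, so $G(se_1)=se_1+(\kappa s-1)e_n+o(s)$, where $\kappa s\sim s^\gamma$. Monotonicity yields

$$0\leqslant\langle G(se_1)-G(x),\,se_1-y-te_n\rangle=(1+o(1))s^2-(1+o(1))ts^\gamma.$$

This is impossible, because $ts^\gamma\geqslant(4+o(1))s^2$. □

**4.3. Examples on smooth sets.** The rates in Theorem 3.5(i) and (ii) are optimal on every set not covered by (iii).

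**Theorem 4.3.** *Let $n\geqslant3$, and let $C$ be a convex body with $C^2$ boundary that is not a ball. For every $\psi$ there is a continuous strongly monotone $F\colon\mathbb R^n\to\mathbb R^n$ such that every admissible extension $G$ of $F|_C$ satisfies*

$$\limsup_{r\to\infty}\frac{r^2\,\mathcal E_G(r)}{\psi(r)}>0.$$

*For $\psi(r)=r^{-\gamma/(1-\gamma)}$, $0<\gamma<1$, the map $F$ is $\gamma$-Hölder on bounded sets.*

*Proof.* We first recall why the shape operator $D\nu$ cannot be a scalar $c(z)$ at every point. In local graph coordinates this would give $\partial_j\nu_i=c\,\delta_{ij}$ for $i,j<n$. Then $\nu_i$, and hence $c$, would depend only on the $i$th coordinate, for each $i<n$. As $n\geqslant3$, $c$ would be constant on $\partial C$. So would $\nu(z)-cz$, and $C$ would be a ball.

After a translation, we may therefore assume that $0\in\partial C$ and that some unit tangent vector $v$ at $0$ is not an eigenvector of $W=D\nu(0)$. Put $a=Wv-\langle Wv,v\rangle v\neq0$ and $J=M(va^{\mathrm T}-av^{\mathrm T})$. Then $J\nu(0)=0$ and $\langle Wv,Jv\rangle=-M\|a\|^2$. Choose $M$ so large that

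$$c_0:=1+\langle Wv,v\rangle+\langle Wv,Jv\rangle<0.$$

Let $F=I+\Psi$, with $\Psi$ from Lemma 4.1, and take $r=m_k$. If the assertion fails, then $\mathcal E_G(r)=o(s/r)$.

Let $z^0=0$, and choose $z^1\in\partial C$ with $\|z^1\|=s$ and $z^1/s\to v$. The loads $f^i=F(z^i)+\nu(z^i)$ have norms tending to $1$, and $S(f^i)=z^i$. By Lemma 2.1(ii),

$$x^i:=x_r(f^i)=y^i+t^i\nu(y^i),\qquad y^i=P(x^i)=z^i+o(s/r),\qquad rt^i\to1.$$

Consequently,

$$\Delta x=\Delta y+t^0\big(\nu(y^1)-\nu(y^0)\big)+\Delta t\,\nu(y^1)=z^1+\frac sr\big(Wv+o(1)\big)+\Delta t\,\nu(y^1).$$

By (4.1), $\Delta f=\kappa Jz^1+s(v+Wv)+o(s)$. Since $J$ is skew-symmetric, $J\nu(0)=0$ and $\nu(y^1)=\nu(0)+O(s)$, we obtain

$$\Delta f=rs(Jv+o(1)),\qquad\langle z^1,\Delta f\rangle=s^2\big(1+\langle Wv,v\rangle+o(1)\big),\qquad\langle\nu(y^1),\Delta f\rangle=O(s).$$

Now (2.2) gives

$$0\leqslant\langle\Delta x,\Delta f\rangle-r(\Delta t)^2=(c_0+o(1))s^2+O(s|\Delta t|)-r(\Delta t)^2.$$

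The sum of the last two terms is bounded above by $O(s^2/r)$. This contradicts $c_0<0$. □

**4.4. An example on a box with a rounded edge.** When the curvature is unbounded, the exponent $1/2$ of [5] can be optimal for all extensions at once. The proof uses the fact that a solution of (1.2) with parameter $r$ also solves (1.2) with parameter $2r$ and another load.

**Theorem 4.4.** *For every $\psi$ there are a convex body $C\subset\mathbb R^3$ containing $0$, obtained from a box by rounding one edge, and a continuous strongly monotone $F\colon\mathbb R^3\to\mathbb R^3$ such that every admissible extension $G$ of $F|_C$ satisfies*

$$\limsup_{r\to\infty}\frac{\sqrt r\,\mathcal E_G(r)}{\psi(r)}>0.$$

*Proof.* We proceed in three steps.

*Step 1: the data.* Apply Lemma 4.1 with $Jx=4(x_3,0,-x_1)$ and the function $m\mapsto\psi(m^2)$. Put $F=I+\Psi$ and $r_k=m_k^2$. Then

$$\varepsilon=\psi(r),\qquad s=\varepsilon/\sqrt r,\qquad\kappa\sim\sqrt r.$$

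Let $p=1/r_k$ on $(\varepsilon_{k+1},\varepsilon_k]$ and $p=1/r_1$ on $(\varepsilon_1,\pi/2]$. Consider the convex arc

$$\Gamma(\phi)=\int_0^\phi p(\tau)(\cos\tau,-\sin\tau)\,\mathrm d\tau,\qquad0\leqslant\phi\leqslant\pi/2,$$

and put $a=\Gamma_1(\pi/2)$. Let $D$ be the rectangle $[-1,a]\times[-1,0]$ with the corner $(a,0)$ cut off along $\Gamma$. We take $C=D\times[-1,1]$.

For $0<\phi<\pi/2$ and $|x_3|<1$, the only outer unit normal at $(\Gamma(\phi),x_3)$ is $\nu_\phi=(\sin\phi,\cos\phi,0)$. Conversely, every point of $C$ having this normal lies over $\Gamma(\phi)$.

Suppose that the assertion fails. Since $\psi$ is nonincreasing, for $r=r_k$ we then have

$$\mathcal E_G(r)+\mathcal E_G(2r)=o(s).\tag{4.2}$$

*Step 2: location of the penalized solutions.* Let $\phi\in\{\varepsilon/4,3\varepsilon/4\}$ and $z=(\Gamma(\phi),z_3)$ with $|z_3|\leqslant s/2$. Note that $\|\Gamma(\phi)\|\leqslant\varepsilon/r=o(s)$. Put $f=F(z)+\nu_\phi$, $x=x_r(f)$, $y=P(x)$ and $b=B(x)$. We claim that, for some $\mu\to1$,

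$$rb=\mu\nu_\phi+o(\varepsilon),\qquad(y_1,y_2)=(z_1,z_2)+o(\varepsilon/r),\qquad y_3=z_3+o(s).\tag{4.3}$$

We have $S(f)=z$ and $x=x_{2r}(f+rb)$, and both loads have norm at most $3$ for large $k$. Let $z'=S(f+rb)$. By (4.2), both $y$ and $z'$ equal $z+o(s)$. In particular, (4.1) applies at $z$ and $z'$, and it gives $F(z)-F(z')=o(\varepsilon)$. Consider

$$\lambda'=\lambda(f+rb)=\nu_\phi+rb+F(z)-F(z')\in N(z').\tag{4.4}$$

The third components of $\lambda'$, $\nu_\phi$ and $b$ vanish, so $F_3(z')=F_3(z)$. By (4.1), this forces

$$z_1'-z_1=o(s/\kappa)=o(\varepsilon/r).$$

By Lemma 2.1(ii), $\lambda'\to2e_2$. Hence $(z_1',z_2')$ lies on the upper boundary of $D$, which is a graph over the first coordinate. On $(\varepsilon_{k+1},\varepsilon_k)$ we have $\Gamma_1'\geqslant1/(2r)$, and $\varepsilon_{k+1}=o(\varepsilon)$. Therefore $(z_1',z_2')=\Gamma(\phi+o(\varepsilon))$, and so $\lambda'=\|\lambda'\|\nu_\phi+o(\varepsilon)$.

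Substitution in (4.4) proves the first relation of (4.3), with $\mu=\|\lambda'\|-1$. It follows that $b/\|b\|=\nu_{\phi+o(\varepsilon)}$. As $b\in N(y)$, we get $(y_1,y_2)=\Gamma(\phi+o(\varepsilon))$, which proves the claim.

*Step 3: the contradiction.* Apply Step 2 to $z^0=(\Gamma(\varepsilon/4),0)$ and $z^1=(\Gamma(3\varepsilon/4),-s/2)$. We have $\Delta\nu=\frac\varepsilon2e_1+o(\varepsilon)$ and $\Delta z=\frac1r\Delta\nu-\frac s2e_3$. By (4.1) and (4.3),

$$\Delta y=\Big(\frac{\varepsilon}{2r}+o\big(\tfrac\varepsilon r\big),\ o\big(\tfrac\varepsilon r\big),\ -\frac s2+o(s)\Big),\qquad\Delta f=\Big(-\frac{3\varepsilon}{2}+o(\varepsilon),\ o(\varepsilon),\ -\frac{5s}{2}+o(s)\Big).$$

Since $\varepsilon^2/r=s^2$, it follows that

$$\langle\Delta y,\Delta f\rangle=\big(\tfrac12+o(1)\big)s^2.\tag{4.5}$$

Put $\sigma=\Delta\mu/\varepsilon$, which need not be bounded. By (4.3),

$$r\Delta b=\varepsilon\big(\tfrac12e_1+\sigma e_2+o(1+|\sigma|)\big).$$

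Inequality (2.2), with $\Delta x=\Delta y+\Delta b$, now gives

$$\langle\Delta y,\Delta f\rangle\geqslant r\|\Delta b\|^2-\langle\Delta b,\Delta f\rangle=s^2\big(\tfrac14+\sigma^2+\tfrac34+o(1+\sigma^2)\big)\geqslant(1-o(1))s^2.$$

This contradicts (4.5). □

**4.5. Comments.**

- For the operator of Theorem 4.2, the normal map $F\circ P+cB$ is not strongly monotone for any $c>0$. Otherwise it would be an exact admissible extension with Hölder exponent $\gamma>\gamma/(2-\gamma)$. Thus Theorem 3.2 covers problems that the normal maps of [11] cannot.
- Taking $\psi(r)=1/\log(1+r)$ in Theorem 4.4 gives one set and one operator for which no admissible extension satisfies $\mathcal E_G(r)=O(r^{-p})$ with any $p>1/2$.
- The lower bounds concern the projection penalty $rB$, and they hold along sequences of values of $r$. In Theorems 4.3 and 4.4 the worst load may depend on $r$.

## 5. Conclusion

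The argument of [5] gives the exponent $1/2$ on all convex sets, but the room for improvement by a change of extension depends on the set. On a bounded box the projected error can be removed entirely, at the unavoidable worst-case cost of lowering the Hölder exponent from $\gamma$ to $\gamma/(2-\gamma)$. On $C^2$ bodies other than balls, in dimension at least three, the optimal exponent is $2$ for continuous operators and $(2-\gamma)/(1-\gamma)$ for $\gamma$-Hölder ones. Rounding one edge of a box can make $1/2$ optimal for every admissible extension. We have not determined the optimal exponent for Hölder operators on arbitrary convex bodies.
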